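\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\corr}{\operatorname{corr}}

\begin{document}

\title{How Local Is Nash Equilibrium?\\ Forecast-Hedging on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Players who respond to a common, deterministic, continuously calibrated forecast come to play approximate Nash equilibria. We ask whether local communication can replace that forecast. Consider $n$ players, each with two actions and at most three neighbors. For every small enough fixed $\varepsilon$ and large $n$, bringing the average regret down to $\varepsilon$ requires, in the worst case, information from a distance of order $(\log n)/\varepsilon$, and this order suffices in expectation. The lower bound uses no complexity assumption. It allows public randomization, and $n^{0.99}$ bits of announcements by an observer who knows the game. When the network is common knowledge and only the payoffs are private, we obtain a lower bound of order $\sqrt{\log n}/\varepsilon$. As a consequence, forecasts that become calibrated, given the neighbors' forecasts, in a time independent of $n$ can be deterministic or can be local, but cannot be both.
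\end{abstract}

\tableofcontents

\section{Introduction}

A shopkeeper who decides whether to hold a sale cares about what two or three nearby shops do. Their owners care about a few other shops, and so on across the economy. Suppose that they all adjust day after day, watching their neighbors and talking to them. Can nearly all of them be nearly best replying after a number of days that does not depend on the size of the economy?

For \emph{correlated} equilibrium the answer is yes. Each shopkeeper can best reply to her own calibrated forecasts of her neighbors (Foster and Vohra 1997), or keep her own regrets small (Hart and Mas-Colell 2000). The time this takes does not depend on who else is in the economy.

Calibration also leads to \emph{Nash} equilibrium, provided that the forecast is deterministic and that everyone uses the same one (Kakade and Foster 2008, Foster and Hart 2018, 2021). Foster and Hart (2021) trace the difference to the tool that is used to hedge the forecasts: a minimax theorem in the first case, and a fixed point theorem in the second. Their fixed point is a forecast for the entire economy. Yet each payoff involves only a few players, and we are willing to let a small fraction of the players make mistakes. One might therefore hope to assemble the fixed point from local pieces.

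We show that this is impossible. Take $n$ players with two actions and at most three neighbors each, and measure a profile of mixed actions by the gain from deviating, averaged over the players. Our main result, Theorem \ref{th:main}, says that for every small enough fixed $\varepsilon$ and all large $n$, the distance from which the players need information in order to make this average at most $\varepsilon$ (in expectation, in every game) is of the exact order
\[
\frac{\log n}{\varepsilon}.
\]
The lower bound puts no limit on memory, computation, or the length of messages. It continues to hold when the players share random signals, and when an observer who knows the whole game broadcasts $n^{0.99}$ bits of advice. If the players know the entire network in advance, and lack only one another's payoffs, we prove a lower bound of order $\sqrt{\log n}/\varepsilon$; we do not know whether this second bound is tight.

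The consequence for calibration is Theorem \ref{th:calib}. Put a forecaster of a binary event at each node, and require her to be calibrated given the forecasts of her neighbors. For finite continuous binnings, a deterministic procedure achieves this in a time independent of $n$. So does a local procedure that uses a public coin. No procedure that is both deterministic and local does, even with eight bins per node.

Several obstacles to reaching Nash equilibrium are already known. Hart and Mas-Colell (2003, 2006) prove impossibility results for uncoupled dynamics whose state space or recall is restricted. Hart and Mansour (2010) and Babichenko and Rubinstein (2017) prove communication bounds, which rely on the players having large payoff tables; ours have at most sixteen entries. Hazan and Kakade (2012) show that weak calibration is computationally hard if the class PPAD is. The computational hardness of making \emph{most} players nearly best reply, in games like ours, is the subject of the ``PCP for PPAD'' conjecture of Babichenko, Papadimitriou, and Rubinstein (2016), a proof of which is given in a recent preprint (OpenAI 2026). Such results do not constrain players with unlimited computing power, and we do not use them.

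Two lines of work are closer. Hirvonen et al.\ (2021) bound the speed of dynamics on networks by means of the locality model of Linial (1992), as we do; their results concern pure equilibria and welfare. Simon and Tomkowicz (2018) construct a Bayesian game with no measurable approximate equilibrium, and Batu, Simon, and Tomkowicz (2021) present an example based on a group action. Since a rule that looks a bounded distance away is measurable, these examples are qualitative relatives of our lower bound. They involve a continuum of types, and give neither a rate in the number of players nor a bound for a known finite network.

\subsection{The Value of a Public Forecast}

A public forecaster need not know anyone's payoffs. She records the actions, and publishes one number per player. If she uses deterministic forecast-hedging and the players use suitable continuous approximate best replies, then the expected regret of every player, averaged over time, is at most $\varepsilon$ after $O(\varepsilon^{-6})$ periods, whatever $n$ is (Theorem \ref{th:dyn}(P)).

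Our lower bound shows that this service is hard to replace. Unlimited conversation among neighbors does not achieve a time independent of $n$. Neither does conversation together with sunspots, nor conversation together with a short list of published aggregates, however well chosen.

\subsection{The Lower Bound: An Informal Picture}

Exact equilibrium is plainly not local: in a long line of imitators, the last player must learn what the first one prefers. Approximation destroys this example, since sacrificing one player in every $1/\varepsilon$ cuts the line into short pieces. We need a long chain of dependence that survives the loss of any small fraction of the players.

The links of our chain are patterns of behavior of the \emph{whole population}. Each player has an address, which is a circular word $g$, and sees only the letters near position $1$. The pattern $\chi_j$ prescribes the parity of $g_1+\dots+g_j$. Different patterns disagree on half of the population, so a few mistakes do not confuse them. Passing from $\chi_j$ to $\chi_{j+1}$ is a local operation: ask the player whose address is a shift of yours, and add your own first letter.

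The payoffs make a strong pattern advance along the list $\chi_0,\chi_1,\dots,\chi_M$, make a weaker one retreat, and make a population with no pattern restart at $\chi_0$. These forces can balance only at the end of the list. Every approximate equilibrium is therefore correlated with $\chi_M$, which depends on a letter that the players cannot see.

\subsection{The Plan of the Paper}

Section \ref{s:setup} sets up games and calibration on networks. Section \ref{s:tools} develops the tools, and Section \ref{s:main} proves the main theorem. Sections \ref{s:calib} and \ref{s:dyn} apply it to calibration and to game dynamics, and Section \ref{s:univ} concludes. The Appendix contains a spectral estimate and the matching upper bound.

\section{The Network Setup}\label{s:setup}

\subsection{Games and Local Rules}

A \emph{network} is a graph on the players $1,\dots,n$ in which the set $N(i)$ of neighbors of each player $i$ has at most three elements. Player $i$ chooses an action $a^i\in\{-1,1\}$. We identify a mixed action with its mean $x^i\in[-1,1]$, put $C:=[-1,1]^n$, and write $\clip$ for the projection of the real line onto $[-1,1]$.

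A \emph{game} consists of a network and, for each $i$, a payoff function with values in $[-1,1]$ that depends only on the actions of $i$ and $N(i)$ (a graphical game; Kearns, Littman, and Singh 2001). The expected payoff of $i$ at $x\in C$ equals $x^iD^i(x)$ plus a term that does not involve $x^i$, where $D^i$ is multilinear in $(x^j)_{j\in N(i)}$ and $|D^i|\le1$. The \emph{regret} of $i$ and the \emph{average regret} are
\[
R^i(x):=|D^i(x)|-x^iD^i(x)\in[0,2]\qquad\text{and}\qquad R(x):=\frac1n\sum_{i=1}^nR^i(x).
\]
The condition $R(x)\le\varepsilon$ is weaker than Nash $\varepsilon$-equilibrium. It holds whenever all but a fraction $\varepsilon/3$ of the players have regret at most $\varepsilon/3$.

The \emph{$r$-view} of $i$ consists of her name and of the names, lists of neighbors, and payoff functions of all the players within distance $r$ of her. An \emph{$r$-local rule} for $n$-player games determines each $x^i$ as a function of the $r$-view of $i$ and of a random variable $\omega$ that is independent of the game. The variable $\omega$ comprises all randomizations, public and private. In a rule \emph{with announcement}, $x^i$ may depend also on a string of bits, the same for all the players, that is an arbitrary function of the whole game and of $\omega$.

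\subsection{Binning and Calibration}

In each period $t$ there is a forecast $c_t\in C$ and an action profile $a_t\in\{-1,1\}^n$. Following Foster and Hart (2021), a \emph{binning} at node $i$ is a collection of functions $w^i_\ell:C\to[0,1]$ that sum to $1$. Here we take it to be finite, and require that $w^i_\ell(c)$ depend only on the forecasts at $i$ and $N(i)$. The gaps and the calibration scores are
\[
G^i_{\ell,T}:=\sum_{t=1}^Tw^i_\ell(c_t)(a^i_t-c^i_t),\qquad
K^i_T:=\frac1T\sum_\ell|G^i_{\ell,T}|,\qquad
K_T:=\frac1n\sum_{i=1}^nK^i_T.
\]
The \emph{basic binning} has one bin for each profile $a\in\{-1,1\}^{N(i)}$, whose weight is the probability that the forecast assigns to that profile:
\[
w^i_a(c):=\prod_{j\in N(i)}\frac{1+a^jc^j}{2}.
\]
It is continuous and has at most eight bins. In any game on the network we have $D^i(c)=\sum_aD^i(a)w^i_a(c)$, and so, for the basic binning,
\begin{equation}\label{eq:basic}
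\frac1T\sum_{t=1}^TD^i(c_t)(a^i_t-c^i_t)\le K^i_T .
\end{equation}

A deterministic forecasting procedure has \emph{radius} $\rho$ if $c^i_t$ is a function of $n,i,t$ and of the following data on the nodes within distance $\rho$ of $i$: their names, neighbors, binnings, and past forecasts and actions. A \emph{stochastic} procedure may use in addition a public coin, tossed afresh each period. The actions $a_t$ may depend arbitrarily on the past. If they may depend also on the realized $c_t$, we say that the forecasts are \emph{leaked} (Foster and Hart 2018).

\section{Local and Nonlocal Tools}\label{s:tools}

We show first that the minimax tool of forecast-hedging has a local version. The rest of the section constructs a map that can be \emph{evaluated} locally but whose approximate fixed points, as we will see, cannot be \emph{found} locally.

\subsection{Local Outgoing Minimax}

The following is the regret bound for gradient ascent (Zinkevich 2003), applied to each coordinate; for the use of such bounds to solve variational inequalities in expectation, see Zhang et al.\ (2025).

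\begin{proposition}[Local Outgoing Minimax]\label{p:mm}
Let $\varphi:C\to[-b,b]^n$, where $b>0$, be such that each $\varphi^i(c)$ depends only on the coordinates of $i$ and $N(i)$. For every $J\ge1$ there are $y_1,\dots,y_J\in C$ such that
\[
\frac1J\sum_{k=1}^J\varphi^i(y_k)(x-y^i_k)\le\frac{b}{\sqrt J}
\]
for every $i$ and $x\in[-1,1]$. Moreover, $y^i_k$ depends only on the functions $\varphi^j$ of the nodes $j$ at distance less than $J$ from $i$.
\end{proposition}

\begin{proof}
Put $\eta:=1/(b\sqrt J)$, $y_1:=0$, and $y^i_{k+1}:=\clip(y^i_k+\eta\varphi^i(y_k))$. Then
\[
(x-y^i_{k+1})^2\le(x-y^i_k)^2-2\eta\,\varphi^i(y_k)(x-y^i_k)+\eta^2b^2 .
\]
Summing over $k$ gives the inequality. Each step consults only the neighbors.
\end{proof}

\subsection{A Map without Approximate Fixed Points}

In infinite dimension a Lipschitz self-map of a bounded convex set may move every point by at least a fixed amount (Lin and Sternfeld 1985). We need an example with a specific formula. Its forward and backward layers are adapted from Hirsch, Papadimitriou, and Vavasis (1989).

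All sequences $u=(u_j)_{j\ge0}$ below are real and finitely supported, and $e_0,e_1,\dots$ are the unit sequences. Put $\langle y\rangle:=\min\{1,[y]_+\}$ and $\Lambda(y):=[1-|y|]_+$, and let
\[
\gamma(s):=\sum_{j\ge0}\Lambda([s]_+-j)\,e_j,\qquad Z:=\{\theta\gamma(s):0\le\theta\le1,\ s\ge0\}.
\]
Thus $\gamma$ is the polygonal path through $e_0,e_1,\dots$, and $Z$ is the set of nonnegative sequences that have sum at most $1$ and are supported on two consecutive indices. Think of $\theta$ as the strength of a pattern and of $s$ as its position. Define
\begin{gather*}
\kappa:=\langle2s-1\rangle,\qquad d:=\max\{-1,8\theta-7\},\qquad B:=\langle4\theta-2\rangle,\\
A:=(1-\kappa)(1-B)+\kappa\langle2-4\theta\rangle,\qquad
f(\theta\gamma(s)):=Ae_0+B\gamma(s+d).
\end{gather*}
For $\theta\le1/4$ we have $A=1$ and $B=0$ whatever $\kappa$ is, so $f$ is well defined at $0$. It maps $Z$ into $Z$. Indeed, $B=0$ for $\theta\le1/2$, and $A=0$ for $\theta\ge3/4$. In between, $d=-1$ and $A+B\le1$, and $A>0$ requires $s<1$, in which case $\gamma(s-1)=e_0$.

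To extend $f$ to all sequences, take $\tau>0$ and put
\[
q(u):=\Big[1-\frac1{\tau^2}\sum_{|j-k|\ge2}[u_j-\tau]_+[u_k-\tau]_+\Big]_+,\qquad
z_j(u):=\frac{q(u)[u_j-2\tau]_+}{\max\{1,\ q(u)\sum_k[u_k-2\tau]_+\}} .
\]
If two nonconsecutive entries of $u$ exceed $2\tau$ then $q(u)=0$. Hence $z(u)\in Z$ always, and we can define $\Phi(u):=f(z(u))$. If $u$ is supported on $\{0,\dots,M-1\}$ then $\Phi(u)$ is supported on $\{0,\dots,M\}$.

\begin{lemma}\label{l:nofp}
There is $\tau>0$ such that $\|\Phi(u)-u\|_\infty>\tau$ for every $u$.
\end{lemma}

\begin{proof}
First, $f$ has no fixed point $z=\theta\gamma(s)$. If $\theta=0$ then $f(z)=e_0\ne z$. If $0<\theta<3/4$ then $f(z)$ is a multiple of $e_0$ or of $\gamma(s-1)$, so a fixed point has $s=0$; but then $\kappa=0$ and $f(z)=e_0\ne z$. If $\theta\ge3/4$ then $f(z)$ has sum $1$, so a fixed point has $\theta=1$; but then $f(z)=\gamma(s+1)\ne z$.

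The function $\|f(\theta\gamma(s))-\theta\gamma(s)\|_\infty$ is continuous in $(\theta,s)$, and for $s\ge2$ it has period $1$ in $s$. By compactness it is bounded below by some $\delta>0$. Take $\tau:=\delta/4$.

Suppose that $z':=\Phi(u)\in Z$ satisfies $\|z'-u\|_\infty\le\tau$. Then $u_j\le\tau$ off the support of $z'$, and so $q(u)=1$. Also $z'_j-3\tau\le[u_j-2\tau]_+\le z'_j$ for every $j$. Therefore $z_j(u)=[u_j-2\tau]_+$ and $\|f(z(u))-z(u)\|_\infty\le3\tau<\delta$, a contradiction.
\end{proof}

This $\tau$ is fixed from now on.

\subsection{Patterns}\label{sus:patterns}

We now represent $e_j$ by a parity function. Encoding a path by codewords is an idea of Rubinstein (2016). The convolutions and the noise operator that we use come from the testing of parities (Blum, Luby, and Rubinfeld 1993, H\aa stad 2001).

The \emph{parameters} are integers $M\ge5$ and $m\ge1$ and a nonzero vector $b\in\F_2^m$. Let $\Gamma$ be the group of circular words $g=(g_k)$, indexed by $k$ modulo $2M$, with \emph{blocks} $g_k\in\F_2^m$. Expectations and norms on finite sets refer to the uniform probability. The characters $g\mapsto(-1)^{\alpha\cdot g}$, for $\alpha\in\Gamma$, are an orthonormal basis of the real functions on $\Gamma$. We use three operations on such functions.

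The first is \emph{convolution}, $(\psi*\psi')(g):=\E_h[\psi(h)\psi'(g+h)]$, which multiplies Fourier coefficients. In particular $\psi*1=\E[\psi]$.

The second is a \emph{twisted shift}. Let $(\sigma g)_k:=g_{k+1}$ and $U\psi(g):=(-1)^{b\cdot g_1}\psi(\sigma g)$, and put $\chi_j:=U^j1$. Then $\chi_{-1}(g)=(-1)^{b\cdot g_0}$, and
\[
\chi_j(g)=(-1)^{b\cdot(g_1+\dots+g_j)}\qquad(0\le j\le M).
\]
Thus $\chi_{-1},\chi_0,\dots,\chi_M$ are distinct characters.

The third is a \emph{test}. Given $h,h'\in\Gamma$, let $\mu_k$ be the first bit of $h'_k$, and put
\[
(\zeta_k,\zeta'_k):=\begin{cases}(\mu_kh_k,\,0)&\text{for }k=1,\dots,M,\\ (h_k,\,h'_k)&\text{for the other }k,\end{cases}
\qquad \nu_k:=\zeta_k+\zeta_{k+1}+\zeta'_k .
\]
Define $Q\psi(g):=\E_{h,h'}[(-1)^{b\cdot\zeta_1}\psi(g+\nu)]$.

\begin{lemma}\label{l:test}
Every character is an eigenfunction of $Q$. The eigenvalue is $1/2$ for $\chi_0,\dots,\chi_{M-1}$, and lies in $[0,1/4]$ for all other characters.
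\end{lemma}

\begin{proof}
Given $\alpha\in\Gamma$, put $\Delta_k:=\alpha_k+\alpha_{k-1}+b\mathbf 1_{k=1}$. The eigenvalue is
\[
\E\big[(-1)^{b\cdot\zeta_1+\alpha\cdot\nu}\big]=\prod_k\E\big[(-1)^{\Delta_k\cdot\zeta_k+\alpha_k\cdot\zeta'_k}\big].
\]
For $k=1,\dots,M$ the factor is $1$ if $\Delta_k=0$, and $1/2$ otherwise. For the other $k$ it is $1$ if $\Delta_k=\alpha_k=0$, and $0$ otherwise. Since $\sum_k\Delta_k=b\ne0$, some $\Delta_k$ is nonzero. So an eigenvalue above $1/4$ requires that $\alpha_0=0$ and that exactly one $\Delta_k$ be nonzero, with $k=j+1\in\{1,\dots,M\}$. Then $\Delta_{j+1}=b$, and hence $\alpha_k=b$ for $1\le k\le j$ and $\alpha_k=0$ elsewhere. This is the character $\chi_j$, and its eigenvalue is indeed $1/2$.
\end{proof}

For $x:\Gamma\to[-1,1]$, put $u_j:=\E[x\chi_j]$ for $0\le j<M$ and $u_j:=0$ for all other integers $j$, and define
\[
F(x):=\sum_{j=0}^M\Phi(u)_j\,\chi_j .
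\]
Since $\Phi(u)\in Z$, we have $|F(x)|\le1$. The approximate fixed points of $F$ must reach the end of the list:

\begin{lemma}\label{l:end}
For every $x:\Gamma\to[-1,1]$ we have $\E[x\chi_M]\ge\tau-2\|x-F(x)\|_1$.
\end{lemma}

\begin{proof}
Put $\eta:=\|x-F(x)\|_1$. Then $|\E[x\chi_j]-\Phi(u)_j|\le\eta$ for $0\le j\le M$. If $\eta\le\tau$, then $u$ and $\Phi(u)$ differ by at most $\tau$ at every index other than $M$. Lemma \ref{l:nofp} then gives $\Phi(u)_M>\tau$, and so $\E[x\chi_M]\ge\tau-\eta$. If $\eta>\tau$, then $\E[x\chi_M]\ge-\eta\ge\tau-2\eta$.
\end{proof}

The next step is to show that $F$ can be approximated with a number of operations that does not grow with the parameters. An \emph{expression} is a finite formula built from $x$ and $1$ by linear combinations, pointwise products, convolutions, and $U,U^{-1},Q$. Consider a map from $[-1,1]^\Gamma$ to $\mathbb R^\Gamma$ that is given for all values of the parameters. Call it \emph{admissible} if for every $\eta>0$ a single expression is within $\eta$ of it in the supremum norm, for all $x$ and all $(M,m,b)$. An \emph{admissible scalar} is an admissible map whose values are constant functions.

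Admissible maps are uniformly bounded, and are closed under the operations just listed. By the Weierstrass theorem they are also closed under applying a continuous function of finitely many of them pointwise.

\begin{lemma}\label{l:adm}
The map $F$ is admissible.
\end{lemma}

\begin{proof}
$\bullet$ \emph{Claim.} Let $S$ be a finite list of admissible scalars, and let $\phi(y_-,y,y_+;S)$ be a continuous function that vanishes for $|y|\le\tau$. Put $\phi_j:=\phi(u_{j-1},u_j,u_{j+1};S)$. Then $\sum_j\phi_j\chi_j$ and $\sum_j\phi_j$ are admissible.

\emph{Proof.} The function $\phi/y^2$ is continuous. Replace it by a polynomial that is within $\eta$ of it on the bounded range of its arguments. This changes $\sum_j\phi_j\chi_j$ by at most $\eta\sum_ju_j^2\le\eta$ at every point. Powers of the scalars factor out, and so it suffices to treat
\[
\sum_ju_{j-1}^{k_1}\,u_j^{k_2+2}\,u_{j+1}^{k_3}\,\chi_j\qquad(k_1,k_2,k_3\ge0).
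\]
Let $x^\circ:=\sum_ju_j\chi_j$. The sum above is the convolution of $k_1$ copies of $Ux^\circ$, $k_2+2$ copies of $x^\circ$, and $k_3$ copies of $U^{-1}x^\circ$. By Lemma \ref{l:test}, $\|(2Q)^kx-x^\circ\|_2\le2^{-k}$, and both functions have $L^2$ norm at most $1$. The supremum norm of a convolution of two or more functions is at most the product of their $L^2$ norms. Replacing $x^\circ$ by $(2Q)^kx$ therefore gives an expression whose error is at most $(k_1+k_2+k_3+2)2^{-k}$. This proves the first assertion. The second follows by applying the first to $\phi/y$, multiplying by $x$, and taking the expectation. $\square$

$\bullet$ \emph{A formula for $F$.} With $v_j:=[u_j-\tau]_+$, the sum in the definition of $q(u)$ is $(\sum_jv_j)^2-\sum_jv_j(v_{j-1}+v_j+v_{j+1})$. By the Claim, $q(u)$ and $\sum_j[u_j-2\tau]_+$ are admissible scalars. Writing $z(u)=\theta\gamma(s)$, it follows that $\theta$, $B$, and $d$ are too. Put $\bar z_j:=z_j(u)/\max\{\theta,1/4\}$ and $\bar z_{-1}:=0$. Then $\bar z_j$ is $[u_j-2\tau]_+$ times an admissible scalar that does not depend on $j$. Since $u_0=\E[x]$, the entry $\bar z_0$ is itself an admissible scalar.

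Assume that $\theta\ge1/4$. Then $\bar z=\gamma(s)$, and so
\[
\kappa=\langle1-2\bar z_0\rangle,\qquad[-s-d]_+=[\bar z_0-1-d]_+,\qquad s-j=\bar z_{j+1}-\bar z_{j-1}\ \text{ whenever }\bar z_j>0 .
\]
Since $\sum_j\bar z_j=1$, this gives
\[
F(x)=A\chi_0+B[\bar z_0-1-d]_+(\chi_0-\chi_{-1})+\sum_{k=-2}^{2}U^k\sum_jB\bar z_j\,\Lambda(\bar z_{j+1}-\bar z_{j-1}+d-k)\,\chi_j .
\]
The last term equals $B\sum_{j\ge-1}\Lambda(s+d-j)\chi_j$, and the middle term moves its weight on $\chi_{-1}$ to $\chi_0$. The formula, with $A$ computed from $\kappa=\langle1-2\bar z_0\rangle$, holds also for $\theta<1/4$, where $A=1$ and $B=0$. By the Claim all its terms are admissible.
\end{proof}

\subsection{Sites, Moves, and Circuits}\label{sus:circuits}

Convolution and $Q$ average over very many points. We replace these averages by short random walks.

A \emph{site} is a point $v=(g,h,h',o)$ of $V:=\Gamma^3\times H$. Here $H$ is a finite group with $51$ designated elements, of one of two kinds. It is either the trivial group or one of the groups provided by the following theorem of Lubotzky, Phillips, and Sarnak (1988), in the case $p=101$. \emph{For every prime $q\equiv1\pmod{404}$, the group $\mathrm{PSL}_2(\F_q)$ has $51$ elements that, together with their inverses, define a $102$-regular Cayley graph whose girth is at least $2\log_{101}q$ and whose adjacency operator has norm at most $2\sqrt{101}$ on functions of mean zero.} From now on $H$ counts as one of the parameters.

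Let $\Theta:\Gamma\to\Gamma$ be the shift $\sigma$ followed by a cyclic rotation, by one place, of the $m$ bits in block $M$. It permutes the $2Mm$ bits of a word in a single cycle. Let $e\in\Gamma$ have a single nonzero bit, in block $M$. Define nine permutations of $\Gamma^3$, which send $(g,h,h')$ to
\[
\begin{array}{lll}
\pi_1:\ (\sigma g,h,h'),&\pi_2:\ (h,g,h'),&\pi_3:\ (g+h,h,h'),\\
\pi_4:\ (g+\nu,h,h'),&\pi_5:\ (g,h+e,h'),&\pi_6:\ (g,h,h'+e),\\
\pi_7:\ (g,h+h',h'),&\pi_8:\ (g,h+\Theta h',h'),&\pi_9:\ (g,h,h'+\Theta h).
\end{array}
\]
Let $\pi_{10},\dots,\pi_{51}$ be the identity on $\Gamma^3$. Extend each $\pi_k$ to $V$ by letting it multiply $o$ by the $k$th designated element. These permutations of $V$ and their inverses are the \emph{moves}. They do not depend on $b$, which enters only through the two \emph{signs}
\[
\xi(v):=(-1)^{b\cdot g_1}\qquad\text{and}\qquad\xi'(v):=(-1)^{b\cdot\zeta_1}=(-1)^{\mu_1\,b\cdot h_1}.
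\]

A \emph{circuit} takes an input $y_0=x:V\to[-1,1]$ and computes finitely many further functions on $V$, its \emph{gates}, by formulas of the form
\begin{equation}\label{eq:gate}
y_p=\clip(T_p(y)),\qquad T_p(y)(v):=\xi_p(v)+\lambda_p\,y_{p'}(\pi v)+\lambda'_p\,y_{p''}(\pi'v).
\end{equation}
Here $p',p''<p$; the coefficients $\lambda_p,\lambda'_p$ are real; each of $\pi,\pi'$ is a move or the identity; and $\xi_p$ is a constant or one of the two signs. The last gate is the \emph{output}. A circuit is a finite list of instructions, and so the same circuit can be run for all values of the parameters. We regard functions of $g$ as functions on $V$.

\begin{proposition}\label{p:circuit}
There is a circuit whose output $\Psi(x)$ satisfies
\[
\E[x\chi_M]\ge\frac\tau2-2\|x-\Psi(x)\|_1
\]
for all $(M,m,b,H)$ and all $x:V\to[-1,1]$.
\end{proposition}

\begin{proof}
Call a uniformly bounded map from $[-1,1]^V$ to $\mathbb R^V$ \emph{computable} if for every $\eta>0$ it is within $\eta$ in $L^2$ of a fixed multiple of the output of a fixed circuit, for all $x$ and all parameters. The input, the constants, and the signs are computable. Computable maps are closed under linear combinations (scale down before clipping), under $\clip$, under composition with moves, and under bounded limits that are uniform in $L^2$. On a bounded interval the square function is a uniform limit of linear combinations of clipped affine functions. Hence squares, and therefore products, of computable maps are computable.

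Next, we show that if $\psi$ is computable then so is $\E[\psi\mid g]$. Let $P_H$ average $\psi\circ\pi$ over the $84$ moves $\pi_{10}^{\pm1},\dots,\pi_{51}^{\pm1}$. On functions with mean zero in $o$ its norm is at most $(2\sqrt{101}+18)/84<1/2$. So $P_H^k\psi$ converges in $L^2$, uniformly in the parameters, to $\E[\psi\mid g,h,h']$, which is thus computable. For functions that do not depend on $o$, put
\[
P\psi:=\frac1{10}\sum_{k=5}^9(\psi+\psi\circ\pi_k).
\]
By Lemma \ref{l:gap} in the Appendix, applied for each $g$, the iterates $P^k\psi$ converge in $L^2$ to $\E[\psi\mid g]$, again uniformly.

For functions $\psi,\psi'$ of $g$ alone we have
\begin{gather*}
U\psi=\xi\cdot(\psi\circ\pi_1),\qquad U^{-1}\psi=(\xi\psi)\circ\pi_1^{-1},\\
\psi*\psi'=\E[(\psi\circ\pi_2)(\psi'\circ\pi_3)\mid g],\qquad Q\psi=\E[\xi'\cdot(\psi\circ\pi_4)\mid g].
\end{gather*}
Thus every expression, evaluated at $\bar x:=\E[x\mid g]$, is computable. By Lemma \ref{l:adm} so is $F(\bar x)$. Since $|F|\le1$, one more gate gives a circuit with $\|\Psi(x)-F(\bar x)\|_2\le\tau/4$. Now
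\[
\|\bar x-F(\bar x)\|_1\le\|x-F(\bar x)\|_1\le\|x-\Psi(x)\|_1+\tau/4
\]
and $\E[x\chi_M]=\E[\bar x\chi_M]$. Lemma \ref{l:end}, applied to $\bar x$, completes the proof.
\end{proof}

\section{The Locality of Nash Equilibrium}\label{s:main}

In our main result, (U) stands for an unknown network, (K) for a known one, and (A) for what can be achieved.

\begin{theorem}\label{th:main}
There are absolute constants $\varepsilon_0,c_0>0$ such that the following hold for every $0<\varepsilon\le\varepsilon_0$ and every $n\ge n_0(\varepsilon)$.

\textbf{\emph{(U)}} There is a probability distribution on $n$-player games under which every $r$-local rule with $r\le c_0\varepsilon^{-1}\log n$, and with an announcement of at most $n^{0.99}$ bits, satisfies
\[
\mathbb P[R(x)\le\varepsilon]\le\exp(-n^{0.99}).
\]

\textbf{\emph{(K)}} There is a distribution on games that all have the same network, under which the same holds for $r\le c_0\varepsilon^{-1}\sqrt{\log n}$.

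\textbf{\emph{(A)}} There is an $r$-local rule without announcement, with $r=O(\varepsilon^{-1}\log n)$, such that $\E[R^i(x)]\le\varepsilon$ for every player $i$ in every game.
\end{theorem}

In (K) the rule may be tailored to the network, and so the players in effect know everything except distant payoffs. In both (U) and (K) the payoff functions come from one finite list, and are sums of pairwise interactions. The constants that the proof yields are very small, and we have not tried to estimate them. Part (A) is an application of a standard clustering method; see Appendix \ref{a:upper}.

\subsection{The Game}\label{sus:game}

We turn the circuit of Proposition \ref{p:circuit} into a game, with gadgets like those of Daskalakis, Goldberg, and Papadimitriou (2009).

Close the circuit by making $y_0$ a gate that copies the output. Add copying gates so that no gate is read more than twice. Each reading of one gate by another is a \emph{wire}. Fix an integer $L\ge1$ and insert a chain of $L$ copying gates into every wire, the move of the wire being applied at the last link. There are now $O(L)$ gates.\footnote{Throughout this section the implied constants are absolute.}

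For each gate $p$ and site $v$ there are two players, a \emph{reporter} and an \emph{auditor}, with mixed actions $y_p(v)$ and $y'_p(v)$. Their payoffs are, respectively,
\[
y_p(v)\,y'_p(v)\qquad\text{and}\qquad\frac{1}{C_0}\,y'_p(v)\big(T_p(y)(v)-y_p(v)\big),
\]
where the constant $C_0\ge1$ keeps the payoffs in $[-1,1]$. An auditor is linked to her own reporter and to the at most two reporters that appear in $T_p(y)(v)$. Since moves are permutations, a reporter is linked to at most three auditors. So this is a game in our sense, with $O(L|V|)$ players. For a profile $x=(y,y')$, put
\[
\corr(x):=\E_v[y_0(v)\chi_M(v)].
\]

\begin{lemma}\label{l:corr}
There is an absolute constant $C_1$ such that $\corr(x)\ge\tau/2-C_1L\,R(x)$ for every profile $x$.
\end{lemma}

\begin{proof}
Fix $(p,v)$ and abbreviate $y=y_p(v)$, $y'=y'_p(v)$, $T=T_p(y)(v)$, and $\Delta=\clip(T)-y$. Suppose that $\Delta>0$; the opposite case is symmetric. Then $T-y\ge\Delta$ and $1-y\ge\Delta$. If $y'\le1/2$, the auditor's regret is $(T-y)(1-y')/C_0\ge\Delta/(2C_0)$. If $y'>1/2$, the reporter's regret is $y'(1-y)\ge\Delta/2$. Thus $|\Delta|$ is at most $2C_0$ times the sum of the two regrets. The errors $\eta_p:=\|y_p-\clip(T_p(y))\|_1$ therefore satisfy $\sum_p\eta_p\le O(L)R(x)$.

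Let $y^*_p$ be the exact value of gate $p$ on the input $y_0$. Moves preserve the uniform measure, and so by \eqref{eq:gate} we have, for $p\ne0$,
\[
\|y_p-y^*_p\|_1\le\eta_p+|\lambda_p|\,\|y_{p'}-y^*_{p'}\|_1+|\lambda'_p|\,\|y_{p''}-y^*_{p''}\|_1 .
\]
Along a chain of copying gates the errors merely add up, and the number of other gates does not depend on $L$. Since gate $0$ copies the output, we get $\|y_0-\Psi(y_0)\|_1\le O(1)\sum_p\eta_p$. Apply Proposition \ref{p:circuit} to $y_0$.
\end{proof}

\subsection{What the Players Cannot See}

The \emph{letter} of a site at position $k$ is the triple of blocks $(g_k,h_k,h'_k)$. Call the positions $3-M,\dots,M-1$ \emph{visible}. Position $M$ is not visible. Let $E_v\subseteq\F_2^m$ be the span of all the blocks of $v$ at visible positions; then $\dim E_v\le6M$.

\begin{lemma}\label{l:see}
Let $r\le L(M-4)$.

\emph{(i)} Every player who is mentioned in the $r$-view of the reporter $(0,v)$ sits at a site $Wv$, where $W$ is a product of at most $M-2$ moves.

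\emph{(ii)} For every such $W$, the letter of $Wv$ at position $1$ depends only on the visible letters of $v$, and its three blocks lie in $E_v$.
\end{lemma}

\begin{proof}
(i) These players are within distance $r+1\le L(M-3)$. Crossing a whole wire takes at least $L$ steps, and the sites along one wire differ by at most one move.

(ii) By inspection, for every move $\pi$ and every $k\ne M$, the letter of $\pi v$ at $k$ depends only on the letters of $v$ at $k-1,k,k+1$, and its blocks lie in the span of their blocks. Iterating at most $M-2$ times from $k=1$ involves only visible positions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(U) and (K)]
We first describe, for each part, a random game of the form of Section \ref{sus:game}. Consider any deterministic $r$-local rule without announcement, with $r\le L(M-4)$. We will show that, for large $M$,
\begin{equation}\label{eq:mean}
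\E[\corr(x)]\le3\cdot2^{-M}.
\end{equation}

$\bullet$ \emph{The game for (U).} Take $m=1$ and $b=1$. For large $M$ there is a prime $q\equiv1\pmod{404}$ between $101^M$ and $2\cdot101^M$, by the prime number theorem for arithmetic progressions. Let $H=\mathrm{PSL}_2(\F_q)$. Its Cayley graph has girth at least $2M$, and $|V|\le2^{6M}q^3\le2^{27M}$. Assign the names to the players by a uniformly random bijection.

Let $v^*$ be obtained from $v$ by flipping the bit $g_M$. By the girth bound, the sites $Wv$, for reduced words $W$ of length at most $M-2$ in the moves, are distinct, and the moves among them form a tree. The same holds for $v^*$. Hence $Wv\mapsto Wv^*$ is a bijection that respects the moves. By Lemma \ref{l:see}(ii) it preserves the two signs, and thus the payoffs. By Lemma \ref{l:see}(i) the views of the reporters $(0,v)$ and $(0,v^*)$ are then the same up to names, and so they have the same distribution. Therefore $\E[y_0(v)]=\E[y_0(v^*)]$. But $\chi_M(v^*)=-\chi_M(v)$, and so $\E[\corr(x)]=0$.

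$\bullet$ \emph{The game for (K).} Take $m=7M$ and $H$ trivial, so that $|V|=2^{42M^2}$. Fix the names, and draw $b$ uniformly from the nonzero vectors. The network does not depend on $b$.

Suppose for a moment that $b$ is uniform on all of $\F_2^m$; the game and $\corr$ are defined by the same formulas when $b=0$. By Lemma \ref{l:see}, the view of the reporter $(0,v)$ depends on $b$ only through its inner products with the vectors of $E_v$. If $g_1+\dots+g_M\notin E_v$, then $\chi_M(v)$ is a fair sign that is independent of this view, and $\E_b[y_0(v)\chi_M(v)]=0$. For a uniform site, $g_M$ is independent of $E_v$ and $g_1,\dots,g_{M-1}$. So the fraction of sites with $g_1+\dots+g_M\in E_v$ is at most $2^{6M-m}=2^{-M}$. Conditioning on $b\ne0$ changes the expectation by at most $2\cdot2^{-m}$, which gives \eqref{eq:mean}.

$\bullet$ \emph{Randomization and announcements.} Put $\varepsilon_0:=\tau/(16C_1)$ and $L:=\lfloor\varepsilon_0/\varepsilon\rfloor$. Take
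\[
M:=\big\lfloor(\log_2n)/5400\big\rfloor\ \text{ in (U)},\qquad M:=\big\lfloor\sqrt{(\log_2n)/8400}\big\rfloor\ \text{ in (K)}.
\]
Then $|V|\le n^{0.005}$. For a suitable $c_0$ and large $n$, the radii in the theorem are at most $L(M-4)$.

Form an $n$-player game from as many independent copies of the random game as will fit, each with its own fixed set of names. The remaining players are isolated and have zero payoffs. The number $J$ of copies is at least a constant times $n^{0.995}/L$, and they contain at least half of the players. If $R(x)\le\varepsilon$, then by Lemma \ref{l:corr} the average of $\corr$ over the copies is at least $\tau/2-2C_1L\varepsilon\ge3\tau/8$.

Fix $\omega$ and a string, and run the rule as if that string were always announced. The values of $\corr$ in the $J$ copies are then independent and lie in $[-1,1]$. By \eqref{eq:mean} their means are at most $\tau/8$ for large $n$. By Hoeffding's inequality their average reaches $3\tau/8$ with probability at most $\exp(-J\tau^2/32)$. Summing over all the strings and integrating over $\omega$ gives
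\[
\mathbb P[R(x)\le\varepsilon]\le2^{n^{0.99}+1}\exp(-J\tau^2/32)\le\exp(-n^{0.99})
\]
for $n\ge n_0(\varepsilon)$.
\end{proof}

\section{Calibrated Procedures on Networks}\label{s:calib}

We now compare deterministic procedures (D) and local stochastic procedures (S), and show that their advantages cannot be combined (N). Part (D) is the argument of Foster and Hart (2021), applied node by node.

\begin{theorem}\label{th:calib}
~

\textbf{\emph{(D)}} For every network and all continuous binnings with at most $I$ bins each, there is a deterministic procedure with $K^i_T\le2\sqrt{I/T}$ for all $i$, all $T$, and all action sequences.

\textbf{\emph{(S)}} For every network, all binnings with at most $I$ bins each (continuous or not), and every horizon $T$, there is a stochastic procedure of radius $4T^2$ with $\E[K^i_T]\le\sqrt{6I/T}$ for all $i$, provided that its forecasts are not leaked.

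\textbf{\emph{(N)}} Let $n$ be large and $(\rho+1)T\le c_0\log n$. For every deterministic procedure of radius $\rho$ there are a network with $n$ nodes and an action sequence such that $K_T>\varepsilon_0$ for the basic binning. If $(\rho+1)T\le c_0\sqrt{\log n}$, the network can be fixed before the procedure is chosen. Both statements hold also, with probability at least $1-e^{-\sqrt n}$, for stochastic procedures whose forecasts are leaked.
\end{theorem}

Splitting bins can only increase the score, and so (N) applies to every refinement of the basic binning as well.

\bigskip

\begin{proof}
Put $S^i_t:=\sum_\ell(G^i_{\ell,t})^2$ and $\varphi^i_t(c):=\sum_\ell w^i_\ell(c)G^i_{\ell,t}$. Expanding the square and using the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:hedge}
S^i_t\le S^i_{t-1}+2\varphi^i_{t-1}(c_t)(a^i_t-c^i_t)+4\qquad\text{and}\qquad K^i_T\le\frac{\sqrt{IS^i_T}}{T}.
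\end{equation}

\textbf{(D)} The Outgoing Fixed Point Theorem (Foster and Hart 2021, Theorem 4) states that for a continuous $\varphi:C\to\mathbb R^n$ there is $c\in C$ with $\varphi(c)\cdot(x-c)\le0$ for all $x\in C$. Let $c_t$ be such a point for $\varphi_{t-1}$. Varying only the $i$th coordinate of $x$ shows that the middle term in \eqref{eq:hedge} is at most $0$. Hence $S^i_T\le4T$.

\textbf{(S)} For $t\le T$ we have $|\varphi^i_{t-1}|\le2T$. Apply Proposition \ref{p:mm} to $\varphi_{t-1}$ with $J=4T^2$, and let the public coin select $c_t$ uniformly from $y_1,\dots,y_J$. The middle term in \eqref{eq:hedge} has conditional expectation at most $2$, and so $\E[S^i_T]\le6T$. The function $\varphi^j_{t-1}$ is determined by the data within distance $1$ of $j$, and so the radius is at most $J$.

\textbf{(N)} Draw a game from the distribution of Theorem \ref{th:main}(U) or (K) with $\varepsilon=\varepsilon_0$, which we may assume is at most $1$. Let $a^i_t:=1$ if $D^i(c_t)\ge0$, and $a^i_t:=-1$ otherwise. Then $D^i(c_t)(a^i_t-c^i_t)=R^i(c_t)$, and \eqref{eq:basic} yields
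\[
K_T\ge\frac1T\sum_{t=1}^TR(c_t).
\]
Each action depends on the player's payoffs and her neighbors' forecasts. By induction, $c_t$ is therefore the outcome of a $t(\rho+1)$-local rule. By Theorem \ref{th:main}, $R(c_t)>\varepsilon_0$ for all $t\le T$, except with probability at most $T\exp(-n^{0.99})\le e^{-\sqrt n}$. The same bound then holds for some game in the support of the distribution.
\end{proof}

\section{Game Dynamics on Networks}\label{s:dyn}

In a \emph{decentralized dynamic} each player starts out knowing $n$, her name, her neighbors, and her own payoff function. In period $t$ she plays a mixed action $x^i_t$. She then observes her neighbors' actions and exchanges arbitrary messages with them. Public and private randomizations are allowed. So are broadcasts by an observer who sees everything, as long as their full transcript is encoded in at most $n^{0.99}$ bits.

We compare this with continuously calibrated learning. In the \emph{public-forecast dynamic} with slope $\lambda>0$, a forecaster who observes the actions publishes the forecast $c_t$ of Theorem \ref{th:calib}(D) for the basic binning, and each player $i$ plays
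\[
x^i_t:=\clip\big(c^i_t+\lambda D^i(c_t)\big).
\]
The forecaster uses no payoff information, and each player uses only her own.

\begin{theorem}\label{th:dyn}
~

\textbf{\emph{(N)}} Let $0<\varepsilon\le\varepsilon_0$ and let $n$ be large enough, given $\varepsilon$. For every decentralized dynamic there is an $n$-player game in which, with probability at least $1-e^{-\sqrt n}$,
\[
R(x_t)>\varepsilon\quad\text{in every period }t\le c_0\varepsilon^{-1}\log n .
\]
If the players also know the whole network, this holds with $\sqrt{\log n}$ in place of $\log n$.

\textbf{\emph{(P)}} In every game the public-forecast dynamic satisfies, for all $i$ and $T$,
\[
\E\Big[\frac1T\sum_{t=1}^TR^i(x_t)\Big]\le\frac1\lambda+\frac{15\sqrt\lambda}{T^{1/4}} .
\]
\end{theorem}

With $\lambda=2/\varepsilon$, the bound in (P) is at most $\varepsilon$ after $O(\varepsilon^{-6})$ periods. The first bound in (N) has the right order, since the players can use their messages to carry out the rule of Theorem \ref{th:main}(A).

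\bigskip

\begin{proof}
\textbf{(N)} Let $\omega$ comprise all the randomizations, and let the announcement be the transcript of the broadcasts. Given these, $x^i_t$ is a function of the $t$-view of $i$. Apply Theorem \ref{th:main}, sum over $t$, and select a game as in the proof of Theorem \ref{th:calib}(N).

\textbf{(P)} Put $\delta^i_t:=x^i_t-c^i_t$. It has the sign of $D^i(c_t)$ or is zero, and $|\delta^i_t|\le\lambda|D^i(c_t)|$. Hence $(\delta^i_t)^2\le\lambda D^i(c_t)\delta^i_t$. The conditional mean of $a^i_t-c^i_t$ is $\delta^i_t$, and so \eqref{eq:basic} and Theorem \ref{th:calib}(D) give
\[
\E\Big[\frac1T\sum_{t=1}^T(\delta^i_t)^2\Big]\le\lambda\,\E[K^i_T]\le\lambda\sqrt{32/T}.
\]
Write $D=D^i(c_t)$. The regret $|D|-x^i_tD$ against the forecast is zero if the clipping binds, and otherwise is at most $|D|(2-\lambda|D|)\le1/\lambda$. Since $D^i$ is $1$-Lipschitz in each coordinate,
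\[
R^i(x_t)\le\frac1\lambda+2\sum_{j\in N(i)}|\delta^j_t| .
\]
Average over $t$, and use Jensen's inequality and $6\cdot32^{1/4}<15$.
\end{proof}

\noindent\textbf{Remark.} The proof of (N) applies to any profile that the players can compute by period $t$, such as the empirical frequencies of their own past actions.

\section{The Two Universes on a Network}\label{s:univ}

Foster and Hart (2021) sort calibration results into a minimax universe and a fixed point universe, and support the distinction by the presumed hardness of PPAD. On networks the two are separated by the distance that information must travel, and this separation needs no assumption. Table \ref{tab} records it, for a fixed small error and networks that are not known in advance.

\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{r||c|c|}
&\textsc{minimax}&\textsc{fixed point}\\ \hline\hline
forecasts&stochastic, not leaked&deterministic, or leaked\\ \hline
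(radius $+\,1$) $\times$ time to calibrate&$O(1)$&$\Omega(\log n)$\\ \hline
equilibrium&correlated&Nash\\ \hline
time for decentralized dynamics&$O(1)$&$\Theta(\log n)$\\ \hline
\end{tabular}
\caption{Dependence on the number of players}\label{tab}
\end{table}

For a known network, the radius needed for approximate Nash equilibrium lies between the orders $\sqrt{\log n}$ and $\log n$. Its exact order remains open.

\appendix
\section{Appendix}

\subsection{The Spectral Gap}

The following is a version in characteristic two of the expanders of Margulis (1973) and Gabber and Galil (1981). The partition in the proof follows the method of Shalom (1999).

\begin{lemma}\label{l:gap}
Regard $\pi_5,\dots,\pi_9$ as permutations of the pairs $(h,h')\in\Gamma^2$. On functions of mean zero, the operator $P$ has norm at most $1-1/(20\cdot17^2)$.
\end{lemma}

\begin{proof}
The five permutations are involutions, and so $P$ is self-adjoint and positive semidefinite. Let $\E[\psi]=0$ and $\|\psi\|_2=1$, and put $\eta:=\max_k\|\psi-\psi\circ\pi_k\|_2\le2$. Then $\E[\psi P\psi]\le1-\eta^2/20$. It suffices to show that $\eta\ge1/17$.

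The squared Fourier coefficients of $\psi$ define a probability $\mu$ on the nonzero pairs $(\alpha,\alpha')\in\Gamma^2$. Let $\ord\alpha$ be the least $k\ge0$ with $\alpha\cdot\Theta^ke=1$, and put $\ord0:=\infty$. The order is finite for $\alpha\ne0$, because $\Theta$ is a single cycle. If $1\le\ord\alpha<\infty$, then $\ord(\Theta^\top\alpha)=\ord\alpha-1$.

Let $X_0$ be the set of pairs in which one of the two orders is $0$. Divide the other nonzero pairs into $X_<$, $X_=$, and $X_>$, according to whether $\ord\alpha$ is less than, equal to, or greater than $\ord\alpha'$. We have $\|\psi-\psi\circ\pi_5\|_2^2=4\mu\{\ord\alpha=0\}$, and similarly for $\pi_6$ and $\alpha'$. Hence $\mu(X_0)\le\eta^2/2\le\eta$.

The permutations $\pi_7,\pi_8,\pi_9$ send the frequency $(\alpha,\alpha')$ to
\[
(\alpha,\alpha'+\alpha),\qquad(\alpha,\alpha'+\Theta^\top\alpha),\qquad(\alpha+\Theta^\top\alpha',\alpha'),
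\]
respectively. Each changes the $\mu$-measure of a set by at most $2\eta$. The first maps $X_<$ into $X_=$. The second maps $X_<\cup X_=$ into $X_>\cup X_0$. The third maps $X_>\cup X_=$ into $X_<\cup X_0$. Therefore
\begin{gather*}
\mu(X_<)\le\mu(X_=)+2\eta,\\
\mu(X_<)+\mu(X_=)\le\mu(X_>)+3\eta,\qquad\mu(X_>)+\mu(X_=)\le\mu(X_<)+3\eta .
\end{gather*}
Adding the last two inequalities gives $\mu(X_=)\le3\eta$. Then $\mu(X_<)\le5\eta$ and $\mu(X_>)\le8\eta$. The four sets have total measure $1$, and so $1\le17\eta$.
\end{proof}

\subsection{The Upper Bound}\label{a:upper}

We use the random clustering of Miller, Peng, and Xu (2013).

\bigskip

\begin{proof}[Proof of Theorem \ref{th:main}(A)]
Put $\beta:=\varepsilon/6$ and $\rho:=\beta^{-1}\ln(n/\beta)$. Let $X_1,\dots,X_n$ be independent exponential random variables with rate $\beta$. The \emph{center} of $i$ is the player $j$ who maximizes $\min\{X_j,\rho\}-\operatorname{dist}(i,j)$, with ties broken by name. It lies within distance $\rho$ of $i$. Call $i$ \emph{interior} if all her neighbors have the same center as she does.

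Players who are not interior play $0$. Interior players with different centers are never neighbors. So, for each center, the interior players with that center face a finite game among themselves. They play a Nash equilibrium of it, selected by a fixed convention. This rule is $(3\rho+1)$-local, and every interior player has zero regret.

With probability at least $1-\beta$ no $X_j$ exceeds $\rho$. In that case $i$ is interior whenever the largest of the numbers $X_j-\operatorname{dist}(i,j)$ exceeds all the others by more than $2$. Condition on which $j$ gives the largest number, and on the values of the other variables. Since the exponential distribution is memoryless, the margin is at most $2$ with probability at most $1-e^{-2\beta}\le2\beta$. Thus $i$ fails to be interior with probability at most $3\beta$, and $\E[R^i(x)]\le6\beta=\varepsilon$. For $n\ge6/\varepsilon$ we have $\rho\le12\varepsilon^{-1}\ln n$.
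\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Babichenko, Y., C. Papadimitriou, and A. Rubinstein (2016), ``Can Almost Everybody Be Almost Happy? PCP for PPAD and the Inapproximability of Nash,'' \emph{ITCS}; arXiv:1504.02411.
\item Babichenko, Y. and A. Rubinstein (2017), ``Communication Complexity of Approximate Nash Equilibria,'' \emph{STOC}.
\item Batu, T., R. S. Simon, and G. Tomkowicz (2021), ``A Continuous Paradoxical Colouring Rule Using Group Action,'' arXiv:2106.02084.
\item Blum, M., M. Luby, and R. Rubinfeld (1993), ``Self-Testing/Correcting with Applications to Numerical Problems,'' \emph{Journal of Computer and System Sciences} 47.
\item Daskalakis, C., P. W. Goldberg, and C. H. Papadimitriou (2009), ``The Complexity of Computing a Nash Equilibrium,'' \emph{SIAM Journal on Computing} 39.
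\item Foster, D. P. and S. Hart (2018), ``Smooth Calibration, Leaky Forecasts, Finite Recall, and Nash Dynamics,'' \emph{Games and Economic Behavior} 109.
\item Foster, D. P. and S. Hart (2021), ``Forecast Hedging and Calibration,'' \emph{Journal of Political Economy} 129; arXiv:2210.07169.
\item Foster, D. P. and R. V. Vohra (1997), ``Calibrated Learning and Correlated Equilibrium,'' \emph{Games and Economic Behavior} 21.
\item Gabber, O. and Z. Galil (1981), ``Explicit Constructions of Linear-Sized Superconcentrators,'' \emph{Journal of Computer and System Sciences} 22.
\item Hart, S. and Y. Mansour (2010), ``How Long to Equilibrium? The Communication Complexity of Uncoupled Equilibrium Procedures,'' \emph{Games and Economic Behavior} 69.
\item Hart, S. and A. Mas-Colell (2000), ``A Simple Adaptive Procedure Leading to Correlated Equilibrium,'' \emph{Econometrica} 68.
\item Hart, S. and A. Mas-Colell (2003), ``Uncoupled Dynamics Do Not Lead to Nash Equilibrium,'' \emph{American Economic Review} 93.
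\item Hart, S. and A. Mas-Colell (2006), ``Stochastic Uncoupled Dynamics and Nash Equilibrium,'' \emph{Games and Economic Behavior} 57.
\item H\aa stad, J. (2001), ``Some Optimal Inapproximability Results,'' \emph{Journal of the ACM} 48.
\item Hazan, E. and S. M. Kakade (2012), ``(Weak) Calibration Is Computationally Hard,'' \emph{COLT}; arXiv:1202.4478.
\item Hirsch, M. D., C. H. Papadimitriou, and S. A. Vavasis (1989), ``Exponential Lower Bounds for Finding Brouwer Fixed Points,'' \emph{Journal of Complexity} 5.
\item Hirvonen, J., L. Schmid, K. Chatterjee, and S. Schmid (2021), ``Classifying Convergence Complexity of Nash Equilibria in Graphical Games Using Distributed Computing Theory,'' arXiv:2102.13457.
\item Kakade, S. M. and D. P. Foster (2008), ``Deterministic Calibration and Nash Equilibrium,'' \emph{Journal of Computer and System Sciences} 74.
\item Kearns, M., M. L. Littman, and S. Singh (2001), ``Graphical Models for Game Theory,'' \emph{UAI}.
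\item Lin, P. K. and Y. Sternfeld (1985), ``Convex Sets with the Lipschitz Fixed Point Property Are Compact,'' \emph{Proceedings of the American Mathematical Society} 93.
\item Linial, N. (1992), ``Locality in Distributed Graph Algorithms,'' \emph{SIAM Journal on Computing} 21.
\item Lubotzky, A., R. Phillips, and P. Sarnak (1988), ``Ramanujan Graphs,'' \emph{Combinatorica} 8.
\item Margulis, G. A. (1973), ``Explicit Constructions of Concentrators,'' \emph{Problemy Peredachi Informatsii} 9.
\item Miller, G. L., R. Peng, and S. C. Xu (2013), ``Parallel Graph Decompositions Using Random Shifts,'' \emph{SPAA}.
\item OpenAI (2026), ``The PCP-for-PPAD Conjecture: A Quasilinear Reduction,'' preprint, \texttt{github.com/openai/math}.
\item Rubinstein, A. (2016), ``Settling the Complexity of Computing Approximate Two-Player Nash Equilibria,'' \emph{FOCS}.
\item Shalom, Y. (1999), ``Bounded Generation and Kazhdan's Property (T),'' \emph{Publications Math\'ematiques de l'IH\'ES} 90.
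\item Simon, R. S. and G. Tomkowicz (2018), ``A Bayesian Game without $\epsilon$-Equilibria,'' \emph{Israel Journal of Mathematics} 227; arXiv:1702.02090.
\item Zhang, B. H., I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm (2025), ``Expected Variational Inequalities,'' \emph{ICML}.
\item Zinkevich, M. (2003), ``Online Convex Programming and Generalized Infinitesimal Gradient Ascent,'' \emph{ICML}.
\end{list}

\end{document}
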